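# Using Equalizers to Determine the Sample Cost of Pretty-Good Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretty-good responses are adaptive opponents against which a no-regret algorithm learns an optimal strategy. They were introduced with Monte Carlo opponents in mind, but it has not been determined when an opponent that only samples a strategy can be one. We answer this for every finite two-player zero-sum game with perfect recall. Unless the responder has a dominant strategy, the number of sampled hands she needs to be both an ε-best response and an expected δ-pretty-good response has one of four orders: $\varepsilon^{-2}$, $\varepsilon^{-2}+\log(1/\delta)$, $(\varepsilon\delta)^{-1}$, or $\delta^{-2}$. The order is decided by the strategies that leave her indifferent, including strategies with negative probabilities. Leduc Hold'em is of the second type, and in it every fixed-budget algorithm that is exactly pretty-good is equivalent to a static strategy. Limit Texas Hold'em, with the responder in the big blind, is of the third type.

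## Introduction

A strategy in a large game can be judged by how much it loses to an opponent who has had a limited opportunity to study it. Davis, Burch, and Bowling (2014) modeled such opponents as response functions and gave an algorithm, CFR-$f$, for training against them. Its guarantee applies to pretty-good responses, which never benefit from being mistaken about the strategy they face. If such a mistake can be worth δ, the guarantee weakens by 2δ.

The opponents that motivate this theory are Monte Carlo algorithms such as UCT (Kocsis and Szepesvári 2006), whose strength grows with their number of samples. Davis et al. extended their definitions to randomized responders in order to cover such algorithms. However, their examples of pretty-good responses read the whole opposing strategy, and their experiments with UCT in Leduc Hold'em came without a guarantee. This raises a question: would some other Monte Carlo algorithm have fit the theory, and how many samples would it need?

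Best-responding to $k$ sampled hands gives $\delta=O(k^{-1/2})$. We show that, for responders of a fixed high strength, the best possible δ is eventually $0$, or $e^{-\Theta(k)}$, or $\Theta(1/k)$, or $\Theta(1/\sqrt k)$. Linear programming decides which case a game is in. We obtain matching upper and lower bounds jointly in δ and the responder's strength, both for a fixed sample budget and for a budget that holds only in expectation.

We then classify two poker games. In Leduc Hold'em, no adaptive algorithm with a fixed budget could have replaced UCT and been exactly pretty-good. A suitable algorithm comes exponentially close, and a random stopping time closes the gap.

## Background

We consider a finite two-player zero-sum **extensive-form game** with perfect recall and terminal histories $Z$. Player 1 is being evaluated, and player 2 is the **responder**. Let $\pi_c(z)>0$ be the product of the chance probabilities leading to $z$.

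We identify a strategy of player 1 with its **realization plan** $x\in\mathbb R^Z$, where $x(z)$ is the product of his action probabilities leading to $z$. These plans form a polytope $X$, and randomizing between strategies averages their plans (von Stengel 1996). The responder's plans form a polytope $Y$. Her expected utility is the bilinear form

$$u(x,y)=\sum_z \pi_c(z)\,x(z)\,y(z)\,u_2(z).$$

A **signed strategy** is a point of the affine hull $\operatorname{aff}X$. It assigns real weights to player 1's action sequences. The empty sequence has weight 1, and the weights of the actions at an information set sum to the weight of the sequence leading there. Every weight is a sum of coordinates $x(z)$, so $X=\{x\in\operatorname{aff}X:x\ge0\}$.

Let $y^0$ be the responder's uniformly random strategy, and put $\pi_x(z)=\pi_c(z)x(z)y^0(z)$. For $x\in X$ this is the distribution of a hand played against $y^0$. If $L$ is the linear span of $X$, then $\operatorname{aff}X=\{x\in L:\sum_z\pi_x(z)=1\}$. In particular, every nonzero nonnegative vector in $L$ is a positive multiple of a strategy.

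Write $h(x)=\max_{y\in Y}u(x,y)$. We call $y$ an **α-best response** to $x$ if $u(x,y)\ge h(x)-\alpha$. The game is **nontrivial** if no single $y$ is a best response to every $x$. In that case $h$ is not affine on $X$, since otherwise a best response to a relative interior point would be a best response everywhere.

A **sampler** plays hands against an unknown $x\in X$ and then outputs a strategy in $Y$. It knows the game, may randomize, chooses its strategy for each hand adaptively, and sees each terminal history in full. Its **mean response** $f(x)\in Y$ is its expected output. A **$k$-sampler** never plays more than $k$ hands. UCT with $k$ iterations is an example.

The probability of a transcript $z_1,\dots,z_j$ is $\prod_t x(z_t)$ times a factor independent of $x$. The mean response of a $k$-sampler is therefore a polynomial in $x$ of degree at most $k$.

Throughout, constants may depend on the game.

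## Using the Defect to Evaluate Responders

**Definition 1.** *The **error** and the **defect** of $f\colon X\to Y$ are, respectively,*

$$\sup_{x\in X}\big[h(x)-u(x,f(x))\big]\qquad\text{and}\qquad\sup_{x,x'\in X}\big[u(x,f(x'))-u(x,f(x))\big].$$

*We call $f$ **static** if $u(x,f(x'))$ does not depend on $x'$. These terms apply to a sampler through its mean response.*

A sampler is an expected δ-pretty-good response, in the sense of Davis et al., exactly when its defect is at most δ. The defect never exceeds the error.

Davis et al. call $f$ **no-regret γ-learnable** if the following holds. Whenever $x^1,\dots,x^T$ has average regret at most $\eta>0$ against $f(x^1),\dots,f(x^T)$, its average is within $\eta+\gamma$ of maximizing player 1's payoff against $f$. Their Theorem 1 states that defect δ implies 2δ-learnability.

A short converse explains why the defect is the right quantity to minimize. A **bonus** is an affine function $\beta(x)$ paid by the responder to player 1. In a matrix game it adds a constant to each row. It changes neither the responder's preferences nor the defect.

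**Theorem 1.** *If $f$ is no-regret γ-learnable under every bonus, then its defect is at most γ.*

*Proof.* Fix $x'$ and take $\beta(x)=u(x,f(x'))$. Every strategy now earns player 1 zero against $f(x')$, so the constant sequence $x'$ has no regret and has value zero. Learnability gives $\beta(x)-u(x,f(x))\le\gamma$ for every $x$. □

Earlier work examines particular responders. Davis (2015) develops the original framework further. Milec et al. (2021) show that canonical quantal responses with strictly increasing generators are not pretty-good, while responses depending only on the ranking of actions are. Both of these classes use exact expected utilities.

The closest work on sampling is in mechanism design, where zero defect corresponds to exact incentive compatibility. Dughmi et al. (2017) achieve it from samples using Bernoulli factories, for which Paes Leme and Niazadeh (2026) give recent efficient constructions. That approach uses payments and bounds only the expected number of samples. Frongillo, Kimpara, and Waggoner (2022) show that a proper divergence can be implemented from a fixed number of samples exactly when it is polynomial in the sampled distribution. Their designer may choose arbitrary real losses. A responder has no payments and must output a legal strategy of a given game, and these restrictions produce the four cases below.

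## Equalizers and the Four Types of Game

**Definition 2.** *A **signed equalizer** is a signed strategy $e$ such that $u(e,\cdot)$ is constant on $Y$. Let $E$ be the set of signed equalizers. The members of $E\cap X$ are **equalizers**.*

**Definition 3.** *Among samplers with error at most ε and defect at most δ, let $k^*(\varepsilon,\delta)$ be the least fixed budget. Let $\bar k(\varepsilon,\delta)$ be the infimum, over the same samplers, of the expected number of hands against the worst-case $x$.*

**Theorem 2.** *For every nontrivial game there is an $\varepsilon_0>0$ such that the following orders hold, up to constant factors, for all $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\varepsilon$. Entries containing δ are infinite when $\delta=0$.*

| Type | Condition | $k^*(\varepsilon,\delta)$ | $\bar k(\varepsilon,\delta)$ |
|---|---|---|---|
| I | $E=\emptyset$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
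| II | $E\neq\emptyset$ and $E\cap X=\emptyset$ | $\varepsilon^{-2}+\log(1/\delta)$ | $\varepsilon^{-2}$ |
| III | $E\cap X$ is a nonempty face of $X$ | $(\varepsilon\delta)^{-1}$ | $(\varepsilon\delta)^{-1}$ |
| IV | $E\cap X$ is nonempty and not a face | $\delta^{-2}$ | $\delta^{-2}$ |

The set $E$ is defined by linear equations, so linear programming finds the type in time polynomial in the size of the game. A generic matrix game is of type I exactly when the responder has more actions than player 1. Rock-paper-scissors is of type IV.

The next two sections prove Theorem 2.

## Limits on Sampling Responses

A signed equalizer may be impossible to play, but it still constrains every $k$-sampler, because a polynomial can be extrapolated to it.

**Theorem 3.** *Suppose $E\ne\emptyset$. There is a constant $C$ such that, for every $k$-sampler with defect at most δ, the function $u(x,f(x))$ is within $C^{k+1}\delta$ of an affine function on $X$. Every $k$-sampler with defect zero is static.*

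*Proof.* Let $e\in E$, with $u(e,\cdot)=c$ on $Y$. On $\operatorname{aff}X$, define

$$Q(x)=u(x,f(x))-c,\qquad \Psi(x)=\max_{x'\in X}u(x,f(x'))-c.$$

Here $Q$ is a polynomial of degree at most $k+1$, and $|Q-\Psi|\le\delta$ on $X$. Bilinearity gives $\Psi(e+t(x-e))=t\Psi(x)$ for $t\ge0$.

Choose a closed ball $U$ in the relative interior of $X$. Choose $\eta\in(0,1)$ so that $e+t(x-e)\in X$ whenever $x\in U$ and $|t-1|\le\eta$. For $x\in U$, the polynomial

$$q_x(t)=Q(e+t(x-e))-t\Psi(x)$$

is bounded in absolute value by δ on $[1-\eta,1+\eta]$.

We use the classical Bernstein–Chebyshev growth bound: a polynomial of degree at most $d$ that is bounded by 1 on a fixed interval is bounded by $C^d$ on any fixed compact subset of $\mathbb C$. Together with Cauchy's estimate, this gives $|q_x'(0)|\le C_1^{k+1}\delta$.

Now $q_x'(0)=\Lambda(x)-\Psi(x)$, where $\Lambda(x)=DQ(e)(x-e)$ is affine. Hence $|Q-\Lambda|\le C_2^{k+1}\delta$ on $U$. Applying the growth bound along lines through the center of $U$ gives $|Q-\Lambda|\le C^{k+1}\delta$ on $X$.

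If $\delta=0$, then $x\mapsto\Lambda(x)+c-u(x,f(x'))$ is affine, nonnegative on $X$, and zero at $x'$. It vanishes identically when $x'$ is a relative interior point, and by continuity for all $x'\in X$. Thus $f$ is static. □

In a nontrivial game, $h$ has some uniform distance $\gamma>0$ from the affine functions on $X$. Theorem 3 therefore gives $\varepsilon+C^{k+1}\delta\ge\gamma$. For small $\varepsilon_0$ this proves $k^*=\Omega(\log(1/\delta))$ in type II.

The remaining lower bounds also hold for expected budgets.

**Theorem 4.** *In a nontrivial game, for sufficiently small ε and $\delta\le\varepsilon$, we have $\bar k=\Omega(\varepsilon^{-2})$. In type III we have $\bar k=\Omega((\varepsilon\delta)^{-1})$, and in type IV we have $\bar k=\Omega(\delta^{-2})$.*

*Proof.* By monotonicity we may assume $\delta>0$. Consider a sampler with error at most ε, defect at most δ, and at most $k$ expected hands against every strategy.

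For $a,b\in X$, put $\chi(a,b)=\sum_z(a(z)-b(z))^2/b(z)$, with $0/0=0$. Whatever the responder plays, the Kullback–Leibler divergence between one hand against $a$ and one against $b$ is at most their $\chi^2$ divergence, which is at most $\chi(a,b)$. By the chain rule for stopped experiments (as in Kaufmann, Cappé, and Garivier 2016), the divergence between entire runs is at most $k\chi(a,b)$. For a fixed vector ξ, Pinsker's inequality gives

$$|u(\xi,f(a)-f(b))|=O\big(\sqrt{k\chi(a,b)}\big).\tag{1}$$

Call $(x_0,\xi)$ a **kink** if $x_0\pm\xi\in X$ and, for some $\kappa>0$,

$$h(x_0+s\xi)+h(x_0-s\xi)-2h(x_0)\ge\kappa s\qquad(0\le s\le1).$$

A kink exists because $h$ is convex, piecewise linear, and not affine. Write $x_\pm=x_0\pm s\xi$. Since $|\xi(z)|\le x_0(z)$,

$$\chi(x_+,x_-)\le8s^2\|\xi\|_1\qquad(s\le1/2).\tag{2}$$

For any $y_\pm\in Y$ we have

$$u(x_+,y_+)+u(x_-,y_-)\le2h(x_0)+s\,u(\xi,y_+-y_-).$$

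If $s>0$ and $y_\pm$ are $(\kappa s/4)$-best responses to $x_\pm$, it follows that $u(\xi,y_+-y_-)\ge\kappa/2$. Thus, by (1), whenever $f(a_\pm)$ are $(\kappa s/4)$-best responses to $x_\pm$,

$$k=\Omega\big(1/\chi(a_+,a_-)\big).\tag{3}$$

Taking $s=4\varepsilon/\kappa$ and $a_\pm=x_\pm$ proves the first claim.

Now let $e$ be an equalizer, and let $a=e+t(x-e)$ with $x\in X$ and $0<t\le1$. Then

$$t\,u(x,f(x)-f(a))=u(a,f(x)-f(a))\le\delta.$$

So $f(a)$ is an $(\varepsilon+\delta/t)$-best response to $x$. The sampler must respond well to $x$ even when $x$ is played in only a fraction $t$ of the hands.

In type III, take $s=8\varepsilon/\kappa$, $t=\delta/\varepsilon$, and $a_\pm=e+t(x_\pm-e)$. Then $\varepsilon+\delta/t=\kappa s/4$, so (3) applies. Since $a_-\ge tx_-$, we have $\chi(a_+,a_-)\le t\chi(x_+,x_-)=O(\varepsilon\delta)$.

In type IV, some equalizer $e$ is interior to a segment in $X$ that is not contained in $E$. Hence there is a ξ with $e\pm\xi\in X$ and $u(\xi,\cdot)$ nonconstant on $Y$. The pair $(e,\xi)$ is a kink with $\kappa=\max_Yu(\xi,\cdot)-\min_Yu(\xi,\cdot)$. Take $s=1$, $t=8\delta/\kappa$, and $a_\pm=e\pm t\xi$. For $\varepsilon\le\kappa/16$ we have $\varepsilon+\delta/t\le\kappa/4$ and $t\le1/2$. Thus (3) applies, and (2), with $t$ in place of $s$, gives $\chi(a_+,a_-)=O(\delta^2)$. □

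## Pretty-Good Samplers

Type IV needs only the empirical best response. Play $y^0$ for $k$ hands, and let $\hat x(z)$ be the observed frequency of $z$ divided by $\pi_c(z)y^0(z)$. Then $\mathbb E\|\hat x-x\|=O(k^{-1/2})$. Maximizing $u(\hat x,\cdot)$ has error, and hence defect, $O(k^{-1/2})$.

The other types share one construction. We first show that, after some hands are discarded, one coordinate of the responder's strategy behaves like a payment. For $w\in\mathbb R^n$ and $y=(a,b)\in\mathbb R^n\times\mathbb R$, write $\langle w,y\rangle=w\cdot a+b$. Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$.

**Theorem 5.** *In a nontrivial game of type I, II, or III, there are affine coordinates in which $Y\subset\mathbb R^n\times\mathbb R$ and $y^0=0$ is an interior point, together with $\lambda_z\in[0,1]$ and $W_z\in B$, such that*

$$u(x,y)=u(x,y^0)+\sum_z\pi_x(z)\lambda_z\langle W_z,y\rangle.\tag{4}$$

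*In type I every $\lambda_z$ equals 1. In type II every $\lambda_z$ is positive.*

*Proof.* Let $V$ be the span of $Y-y^0$. For $x\in L$, let $\mu(x)\in V^*$ be the restriction of $u(x,\cdot)$ to $V$. A signed strategy lies in $E$ exactly when $\mu(x)=0$.

Let $Z_+$ be the set of coordinates on which all equalizers vanish. In types I and II, $Z_+=Z$. In type III, the face $E\cap X$ consists of all strategies vanishing on $Z_+$, and it contains a point $e$ that is positive off $Z_+$.

First, if $x\in L$ vanishes on $Z_+$, then $\mu(x)=0$. This is immediate in types I and II. In type III, $e+tx$ is a positive multiple of an equalizer for small $t>0$, which gives the claim. Consequently there are $\mu_z\in V^*$ with

$$\mu(x)=\sum_{z\in Z_+}\pi_x(z)\mu_z\qquad(x\in L).$$

The set $Z_+$ is nonempty because the game is nontrivial.

Next, the subspace $\{(\pi_x(z))_{z\in Z_+}:x\in\ker\mu\}$ contains no nonzero nonnegative vector. In types I and II, such an $x$ would be a positive multiple of an equalizer. In type III, $e+tx$ would be a positive multiple of an equalizer that does not vanish on $Z_+$.

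Stiemke's lemma states that a subspace with this property is orthogonal to some strictly positive vector λ. Scale it so that $\lambda_z\le1$. In type I we may take all $\lambda_z=1$, since any $x\in\ker\mu$ with $\sum_z\pi_x(z)\ne0$ would rescale to a signed equalizer. The functional $\sum_{Z_+}\lambda_z\pi_x(z)$ vanishes on $\ker\mu$, so it equals $\mu(x)(d)$ for some nonzero $d\in V$.

Choose $\phi\in V^*$ with $\phi(d)=1$, and for $z\in Z_+$ put

$$\omega_z=\big(\mu_z+(\lambda_z-\mu_z(d))\phi\big)/\lambda_z.$$

Then $\omega_z(d)=1$ and $\sum_{Z_+}\pi_x(z)\lambda_z\omega_z=\mu(x)$. Extend $d$ to a basis $d_1,\dots,d_n,d$ of $V$, with the $d_i$ short enough that $W_z=(\omega_z(d_i))_i\in B$. Writing $y=y^0+\sum_ia_id_i+bd$, and setting $\lambda_z=0$ and $W_z=0$ off $Z_+$, gives (4). □

Nontriviality forces $n\ge1$. We next construct an exactly pretty-good response to the mean of a random vector. As with proper scoring rules (Savage 1971), the responses will be the tangent planes of a convex function. The difficulty is to estimate a tangent plane without bias while staying inside $Y$ on every possible sample. We do this by smoothing with the polynomial kernel of Landau (1908).

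We use the following standard facts (Halmos 1946; Ramshaw 1989). A **lift** of a polynomial $R$ of degree at most $N$ is a function of $W_1,\dots,W_N$ that is affine in each argument and equals $R(w)$ when all arguments equal $w$. There is a unique symmetric lift, the **blossom** $[R]$. It is obtained from any lift by averaging over permutations of the arguments, an operation we write as $\operatorname{Av}$. If the arguments are independent with mean $w$, then $\mathbb E[R]=R(w)$.

**Theorem 6.** *Let $Y\subset\mathbb R^n\times\mathbb R$ be a polytope with $0$ in its interior, and let $H(w)=\max_{y\in Y}\langle w,y\rangle$. For every sufficiently large even $N$ there is a polynomial map $G$ of degree at most $N$ such that $[G](B^N)\subseteq Y$ and, for all $w,w'\in B$,*

$$\langle w,G(w)\rangle\ge\langle w,G(w')\rangle,\qquad\langle w,G(w)\rangle\ge H(w)-O(N^{-1/2}).$$

*Proof.* Write $N=2m+2$. Call a quantity **negligible** if it is $O(e^{-cm})$ for some $c>0$, uniformly in its arguments. Let $D$ be the ball of radius 3 about the origin, with outward normal ν. Define

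$$K(r)=\frac1{J}\Big(1-\frac{|r|^2}{32}\Big)^m,\qquad\Phi_0(w)=\int_DH(v)K(w-v)\,dv,$$

where $J=\Theta(m^{-n/2})$ is chosen so that $\int_DK=1$. The inequality $1-t\le e^{-t}$ gives $\int_D|r|K(r)\,dr=O(m^{-1/2})$. On $1\le|r|\le4$, the kernel and its first two derivatives are negligible.

For $W_1,\dots,W_N\in B$, put

$$q_t(v)=1-\frac{(W_{2t-1}-v)\cdot(W_{2t}-v)}{32}\quad(1\le t\le m+1),\qquad P(v)=\frac1J\prod_{t=1}^mq_t(v).$$

Then $P(v)$ is a lift of $K(w-v)$ that leaves the last two arguments unused. On $D$ we have $1/2\le q_t\le3/2$. Hence $P>0$, and both $\nabla\log P$ and $\Delta\log P$ are $O(m)$, with derivatives taken in $v$. On $\partial D$ the dot product in $q_t$ is at least $9-6-1=2$, so $q_t\le15/16$. Thus $P$ and $\nabla P$ are negligible on $\partial D$.

*Step 1: the averaged kernel has mass nearly one.* By the divergence theorem,

$$\int_DK(w-v)\,dv=1-\int_0^1\!\!\int_{\partial D}(w\cdot\nu)K(sw-v)\,dS(v)\,ds.$$

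One lift of this polynomial is $\int_DP$. Another comes from the right side, by replacing $w\cdot\nu$ with $W_N\cdot\nu$ and $K(sw-v)$ with $P(v)$ evaluated at $sW_1,\dots,sW_{2m}$. This second lift differs negligibly from 1. Uniqueness of the blossom gives

$$\operatorname{Av}\int_DP=1+\text{negligible}.\tag{5}$$

*Step 2: its gradient is controlled.* Since $|\nabla P|^2/P=\Delta P-P\Delta\log P$,

$$\int_D\frac{|\nabla P|^2}{P}\le\int_{\partial D}|\nabla P|\,dS+O(m)\int_DP.$$

Averaging, and using (5) and the Cauchy–Schwarz inequality, we obtain

$$\operatorname{Av}\int_D|\nabla P|=O(\sqrt m).\tag{6}$$

*Step 3: the estimated tangent plane is nearly feasible.* For a polynomial Φ, let

$$\tau\Phi(w)=\big(\nabla\Phi(w),\ \Phi(w)-w\cdot\nabla\Phi(w)\big).$$

Let $y(v)=(a(v),b(v))\in Y$ be a measurable choice of point attaining $H(v)$, so that $\nabla H=a$ almost everywhere. Put $\zeta(w)=\int_{\partial D}H(v)K(w-v)\nu\,dS(v)$. Integration by parts gives

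$$\tau\Phi_0(w)=\int_Dy(v)K(w-v)\,dv-\Big(0,\int_Da(v)\cdot(w-v)K(w-v)\,dv\Big)+\big(-\zeta(w),\,w\cdot\zeta(w)\big).$$

We bound the blossoms of the three terms on $B^N$.

- The first is $\operatorname{Av}\int_Dy(v)P(v)\,dv$. By positivity and (5), it is at negligible distance from $Y$.
- For the second, differentiating the kernel shows that $(16/m)\,q_{m+1}\nabla P$ is a lift of $(w-v)K(w-v)$. By (6), the blossom is $O(m^{-1/2})$.
- The third has a negligible lift, formed from $P$ on $\partial D$ and the unused argument $W_N$.

So $[\tau\Phi_0]$ is everywhere within $O(m^{-1/2})$ of $Y$.

*Step 4: exact convexity and feasibility.* Fix a smooth $\psi\colon\mathbb R^n\to[0,1]$ that equals 1 on $|r|\le1$ and 0 on $|r|\ge2$. For $w\in B$,

$$\Phi_0(w)=\int H(w-r)\psi(r)K(r)\,dr+\int_DH(v)\big((1-\psi)K\big)(w-v)\,dv.$$

The first term is convex. It is within $O(m^{-1/2})$ of $H$ because $H$ is Lipschitz. The second term is negligible together with its first two derivatives. For large $m$, the polynomial $\Phi_1=\Phi_0+|w|^2/m$ is therefore convex on $B$.

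The added quadratic changes $[\tau\Phi_0]$ by $O(1/m)$. Since $0$ is interior to $Y$, there is a constant $A$ with $[\tau\Phi_1](B^N)\subseteq(1+A/\sqrt m)Y$. Put $\Phi=\Phi_1/(1+A/\sqrt m)$ and $G=\tau\Phi$. Then $[G](B^N)\subseteq Y$, and convexity gives

$$\langle w,G(w')\rangle=\Phi(w')+\nabla\Phi(w')\cdot(w-w')\le\Phi(w)=\langle w,G(w)\rangle.$$

Finally, $\Phi=H+O(m^{-1/2})$ on $B$. □

*Proof of Theorem 2.* Only the upper bounds for types I–III remain. Use the coordinates of Theorem 5. Take $G$ from Theorem 6, with $N=O(\varepsilon^{-2})$ large enough that $\langle w,G(w)\rangle\ge H(w)-\varepsilon/2$. Let $S\subseteq Y$ be the convex hull of $G(B)$. Then $G(w)$ maximizes $\langle w,\cdot\rangle$ over $S$.

The sampler is as follows.

1. Play $y^0$ for $k$ hands. When a hand ends at $z$, keep the vector $W_z$ with probability $\lambda_z$.
2. If at least $N$ vectors were kept, output $[G]$ evaluated at the first $N$.
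3. Otherwise output a maximizer of $\langle\bar W,\cdot\rangle$ over $S$, where $\bar W$ is the mean of the kept vectors, or $0$ if there are none.

Fix $x$, and let $\ell=\sum_z\pi_x(z)\lambda_z\le1$. If $\ell=0$, then $f(x)\in S$, and by (4) every response to $x$ is optimal. Otherwise the number $M$ of kept vectors is binomial with parameters $k$ and $\ell$. Given $M$, they are independent with mean $w=\ell^{-1}\sum_z\pi_x(z)\lambda_zW_z$, and (4) reads

$$u(x,y)=u(x,y^0)+\ell\langle w,y\rangle.$$

Given $M\ge N$, the expected output is $G(w)$. Hence $f(x)\in S$ for every $x$. Put $\rho(x)=\ell\langle w,G(w)-f(x)\rangle$. The defect is then at most $\sup_x\rho(x)$, and the error is at most $\varepsilon/2+\sup_x\rho(x)$. It suffices to ensure $\rho\le\delta/2$.

Given $M<N$, the output $\hat y$ satisfies $\langle w,G(w)-\hat y\rangle\le\operatorname{diam}(Y)\,|\bar W-w|$, and $\mathbb E|\bar W-w|\le\sqrt{2/(M+1)}$. Therefore

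$$\rho(x)\le C\ell\;\mathbb E\!\left[\frac{\mathbf 1\{M<N\}}{\sqrt{M+1}}\right].\tag{7}$$

In type I every vector is kept, so $k=N$ gives $\rho=0$.

In type II, $\ell\ge\ell_0:=\min_z\lambda_z>0$. For $k\ge2N/\ell_0$, the Chernoff bound gives $\Pr[M<N]\le e^{-k\ell_0/8}$. Thus $k=O(\varepsilon^{-2}+\log(1/\delta))$ suffices. Playing until $N$ vectors are kept instead gives defect zero with at most $N/\ell_0$ expected hands.

In type III, use the binomial inequality $\mathbb E[1/(M+1)]\le1/((k+1)\ell)$. By (7),

$$\rho(x)\le C\ell\sqrt N\;\mathbb E\frac1{M+1}\le\frac{C\sqrt N}{k+1}.$$

Thus $k=O(\sqrt N/\delta)=O((\varepsilon\delta)^{-1})$ suffices. □

## Results in Poker

Leduc Hold'em (Southey et al. 2005) uses two cards of each of three ranks. Each player antes 1 and receives a private card, and a board card is dealt between the two betting rounds. Bets are 2 in the first round and 4 in the second, with at most a bet and a raise per round. Pairing the board wins, and otherwise the higher rank wins. In both games below, a player may fold only when facing a bet or the big blind.

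**Theorem 7.** *Leduc Hold'em is of type II, with the responder in either seat. Heads-up limit Texas Hold'em, with the responder in the big blind, is of type III.*

*Proof.* Both games are nontrivial. Player 1 can make a responder with a middling hand face a bet in the last round. She must fold if he does so only with better hands and then calls down, and must not fold if he does so only with worse hands.

Consider a betting round in which player 1 never bets or raises. Each player has put $p$ in the pot, and the bet size is $s$. Player 1 arrives with weight $r_a$ on hand $a$ and calls a bet with weight $c_a$. Suppose play after the round is worth the same as checking to showdown. The responder's gain from betting rather than checking with hand $b$ is proportional to

$$g_b=\sum_aN_{ba}\big[p(r_a-c_a)(1-S_{ba})+s\,c_aS_{ba}\big].\tag{8}$$

Here $N_{ba}$ is the relative frequency of the deal, and $S_{ba}\in[-1,1]$ is her expected showdown result.

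*Leduc has a signed equalizer.* Let player 1 never bet or raise. The responder then has one relevant decision in each round.

In the second round, order the hands as low, high, and pair, written $\mathsf L,\mathsf H,\mathsf P$. With $q=2p+s$, the deal frequencies and the matrix of coefficients of $c$ in (8) are

$$(N_{ba})=\begin{pmatrix}1&2&1\\2&1&1\\1&1&0\end{pmatrix},\qquad\begin{pmatrix}-p&-2q&-q\\2s&-p&-q\\s&s&0\end{pmatrix}.$$

The second matrix has determinant $2pqs\ne0$. So, for any real arrival weights, there are real calling weights that make every $g_b$ zero. The second round is then worth the same as checking, and (8) applies to the first round.

There $p=1$ and $s=2$. We have $N_{ba}=1$ for equal ranks and $2$ otherwise, and $S_{ba}=\tfrac12\operatorname{sign}(b-a)$. The coefficient matrix is

$$\begin{pmatrix}-1&-5&-5\\1&-1&-5\\1&1&-1\end{pmatrix},$$

with determinant 4. The calling weights $(-13,7,-3)$, in increasing order of rank, make all three gains zero. This defines a signed equalizer.

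*Leduc has no equalizer.* Suppose it had one. By averaging over swaps of equally ranked cards, we may assume it depends only on ranks. A responder who only checks and calls always reaches the second round, so some first-round betting sequence has arrival weights $r\ne0$. Choose a board for which $r_{\mathsf L}+r_{\mathsf H}>0$.

Player 1 cannot now bet or raise with positive weight. If he did so with an unpaired card, a responder holding the pair would strictly prefer calling to folding. If he did so only with the pair, an unpaired responder would strictly prefer folding to calling.

Thus (8) applies, with $0\le c\le r$ and every $g_b=0$. The equation $g_{\mathsf P}=s(c_{\mathsf L}+c_{\mathsf H})=0$ forces $c_{\mathsf L}=c_{\mathsf H}=0$. Then $g_{\mathsf L}-g_{\mathsf H}=p(r_{\mathsf L}+3r_{\mathsf H})>0$, a contradiction.

*Texas Hold'em.* Folding every hand immediately is an equalizer and a vertex of $X$. We show that it is the only equalizer.

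Suppose an equalizer continues with some hand with positive probability. Choose a board disjoint from that hand, consisting of a queen and four of a kind of a lower rank. Some betting sequence reaches the last round on this board with $r\ne0$. Only the kicker matters at showdown, so there are three classes of hand: those with an ace, those with a king and no ace, and weak hands. Let $R_A,R_K,R_0$ be the total arrival weights of these classes. In (8), $N_{ba}$ is 1 for disjoint hands and 0 otherwise.

Every hand of player 1 is disjoint from some hand with an ace, and a responder with an ace strictly prefers calling to folding. So player 1 never bets or raises here, and (8) applies. When $b$ contains an ace, all terms of $g_b$ are nonnegative and must vanish. Hence player 1 calls with every ace and folds everything else.

There are 39 remaining cards below a king. Average $g_b=0$ over hands consisting of a king and one of these cards. Such a hand avoids a given ace hand with probability at least $3/4$, and a given king hand with probability at most $3/4$. This gives $sR_A\le pR_K$.

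Now average over weak hands, which avoid any given hand with probability at least $35/39>3/4$. This gives $sR_A\ge\frac34p(2R_K+R_0)$. Together the two inequalities force $R_A=R_K=R_0=0$, a contradiction. □

By Theorems 3 and 7, in Leduc Hold'em neither UCT nor any other $k$-sampler is an expected pretty-good response unless it is static, however large $k$ is. By Theorem 2, an expected budget of $O(\varepsilon^{-2})$ hands is enough for an exactly pretty-good ε-best response. For the big blind in limit Texas Hold'em and small ε, no uniformly bounded expected budget is enough.

## Conclusion

We have determined, up to constant factors, how many hands a Monte Carlo responder needs in order to be strong and pretty-good. Games fall into four types according to the position of their signed equalizers. In a nontrivial game, an adaptive, exactly pretty-good responder with a fixed budget exists precisely when there is no signed equalizer. Random stopping changes the order of the cost only when signed equalizers exist and none can be played.

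Our bounds count samples. Their constants depend on the game, and we make no claim that the samplers are computationally efficient. A positive defect also does not mean that CFR-$f$ must fail in the original game, which is consistent with the success that Davis et al. observed against UCT. By Theorem 1, it does mean that no-regret learning cannot be guaranteed to succeed on the basis of the responder's preferences and behavior alone.
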